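# The Sharp Existence Threshold for Standing Pulses in Wizard Hat Neural Networks with Piecewise-Linear Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional neural network equation whose gain function has a unit jump at a threshold $\theta>0$ and slope $\alpha\ge0$ above it. The connection function $w$ is even and integrable, with $w(0)>0$ and $w'+\kappa w<0$ on $[0,\infty)$ for some $\kappa>0$. This includes the wizard hat $Ae^{-a|x|}-e^{-|x|}$ with $a,A>1$. We find all pairs $(\alpha,\theta)$ that support a standing pulse. Up to a critical gain $\alpha_c$, single-pulses exist below a critical threshold $\theta^*(\alpha)\le1/\alpha_c$, and above that threshold there is no localized solution of any shape. For $\alpha>\alpha_c$, single-pulses exist at every threshold. For the wizard hat we compute $\alpha_c$ and $\theta^*$ and construct a second, wider pulse on an explicit range of parameters. When $A<a^3$, we show that this pulse blows up at $\alpha_c$ for an interval of thresholds.

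## 1. Introduction

Spatially localized, self-sustained firing is a standard model of working memory. In a single layer of neurons it is described by stationary solutions of

$$u_t(x,t)=-u(x,t)+\int_{\mathbb R}w(x-y)f[u(y,t)]\,dy, \tag{1.1}$$

where $u$ is the synaptic input, $w$ the connection function and $f$ the gain function.

Amari [1] solved the existence problem for the Heaviside gain. For lateral inhibition, the half-width $L$ of a pulse and the threshold $\theta$ are then related by $\int_0^{2L}w=\theta$. Saturating gains were later treated by fixed point methods [13, 14], by perturbation from the Heaviside limit [16], and by normal forms [6].

Neurons that hold a memory fire well below saturation. This led Guo and Chow [7] to study

$$f[u]=\begin{cases}\alpha(u-\theta)+1,&u>\theta,\\0,&u\le\theta,\end{cases} \tag{1.2}$$

together with the wizard hat

$$w(x)=Ae^{-a|x|}-e^{-|x|},\qquad a>1,\ A>1. \tag{1.3}$$

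Their theorem [7, Theorem 3.2] excludes single-pulses when $\alpha<a/(2A)$ and $\theta>2A/a$. They obtained two pulses analytically for $\alpha=0$. For $\alpha>0$ they solved matching conditions numerically, noted that these conditions do not guarantee a pulse, and observed that the large pulse blows up at a finite gain.

The later work known to us leaves the existence region undetermined. Botelho, Jamison and Murdock [3] treated oscillatory connections, analytically for the Heaviside gain and numerically otherwise. Guo and Yang [9] announced multi-pulse solutions for small $\alpha$. Guo and Zhang [10] studied traveling pulses.

Here we replace the sufficient condition for nonexistence in [7] by a necessary and sufficient one. It holds for all $\alpha\ge0$ and $\theta>0$, and for a class of connection functions, containing (1.3), that need not reduce to a differential equation. Its nonexistence half assumes neither symmetry nor a single active interval. For (1.3) we also extend the two-pulse result of [7] to $0<\alpha<\alpha_c$, and we prove the observed blow-up when $A<a^3$.

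Several of our tools come from elsewhere. Differentiation of a truncated convolution equation in the length of the interval, which gives (3.3) and (3.4), belongs to Krein's theory [15, 5]. The quantity $J$ in Lemma 3.4 is a nonlocal Wronskian, related to the Hamiltonian identities of [2]. Proving concavity by continuation is familiar from elliptic equations [4]. The odd linear problem for $u'$ is used in [12] for unimodal kernels. The role of nonnegative eigenfunctions parallels that of nonnegative eigenvectors in finite threshold-linear networks [11].

## 2. Neural network equations

Throughout, $f$ is given by (1.2) with $\alpha\ge0$ and $\theta>0$. Stationary solutions of (1.1) satisfy

$$u=w*f[u]. \tag{2.1}$$

We make the following assumption.

**(W)** The function $w$ is even, integrable and $C^1$ on $[0,\infty)$, with $w(0)>0$. For some $\kappa>0$, $w'+\kappa w<0$ on $[0,\infty)$.

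The function (1.3) satisfies (W) with $\kappa=1$. Other examples are $(1-|x|)e^{-|x|}$, and $Ae^{-a|x|}-(1+|x|)^{-2}$ with $A>1$, $a>2$. Under (W), $w$ is bounded and tends to zero. Indeed, for $x\ge0$ we have $w(x)\le w(0)e^{-\kappa x}$, and $|w(x)|\le\kappa\int_x^\infty|w|$ wherever $w(x)<0$.

Integrating the inequality in (W) gives the next lemma, which we also use in reflected form.

**Lemma 2.1.** *Let $\mu\neq0$ be a finite nonnegative measure with compact support in $(-\infty,\xi]$, and let $I(t)=(w*\mu)(\xi+t)$. Then $I'+\kappa I<0$ for $t\ge0$. Hence $I(t)<e^{-\kappa t}I(0)$ for $t>0$.*

In particular, a population that does not excite a point outside it inhibits every point farther away.

Let $\hat w$ be the Fourier transform of $w$ and let $w^0=\hat w(0)=\int w$. When $\alpha w^0\le1$, put

$$\gamma=\sqrt{1-\alpha w^0},\qquad \theta_\infty(\alpha)=\frac{w^0}{1+\gamma}.$$

Then $1-\alpha\theta_\infty=\gamma$.

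If $v\ge0$ is even, nonincreasing in $|x|$ and supported in $[-L,L]$, then

$$\int_{-L}^Lw*v=(w^0+o(1))\int v\qquad(L\to\infty), \tag{2.2}$$

uniformly in $v$. To see this, let $T(t)=\int_t^\infty|w|$. The error is at most $2\int v(y)T(L-|y|)\,dy$. By Chebyshev's integral inequality, this is at most $\frac2L\int_0^LT\cdot\int v$.

## 3. Single-pulse solutions

**Definition 3.1.** A *localized solution* is a continuous solution of (2.1) for which $\{u>\theta\}$ is bounded and nonempty. A *pulse* of half-width $L$ is an even solution with $u>\theta$ for $|x|<L$ and $u<\theta$ for $|x|>L$. It is a *single-pulse* if also $u''(0)<0$ and $u'<0$ on $(0,L]$.

For (1.3), a pulse is piecewise a sum of exponential polynomials and decays exponentially. Our single-pulses are therefore single-pulses in the sense of [7].

The theorem refers to an existence function $\Phi$ and a half-width $L^*\in(0,\infty]$, defined in Sections 3.1 and 3.2 by linear equations. For $\alpha<\alpha_c$, $L^*$ is the first critical point of $\Phi$.

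**Theorem 3.2.** *Assume* (W). *There are $\alpha_c\in(0,\infty)$ and a nondecreasing function $\theta^*:[0,\alpha_c]\to(0,1/\alpha_c]$, with $\theta^*(\alpha_c)=1/\alpha_c$, such that the following hold.*

1. *If $\alpha\le\alpha_c$, there is a single-pulse for $0<\theta<\theta^*(\alpha)$, and no localized solution for $\theta>\theta^*(\alpha)$.*
2. *If $\alpha<\alpha_c$ and $L^*<\infty$, then $\theta^*=\Phi(L^*)$. At $\theta=\theta^*$ there is exactly one localized solution up to translation, and it is a single-pulse.*
3. *If $\alpha<\alpha_c$ and $L^*=\infty$, then $\theta^*=\theta_\infty$. In this case, and when $\alpha=\alpha_c$, there is no localized solution at $\theta=\theta^*$.*
4. *If $\alpha>\alpha_c$, there is a single-pulse for every $\theta>0$.*

*The nonexistence statements remain true if $f$ is replaced by any Borel function $\tilde f$ with $0\le\tilde f\le f$.*

The proof occupies the rest of this section.

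### 3.1. Strategy of the construction

Functions on $[-L,L]$ are extended by zero in convolutions. Let $K_Lv$ be the restriction of $w*v$ to $[-L,L]$. The operator $K_L$ is compact and self-adjoint on $L^2(-L,L)$. A *null function* is a solution $g\ne0$ of $g=\alpha K_Lg$. Let $L_0\in(0,\infty]$ be the first $L$ at which one exists. Then $I-\alpha K_L$ is positive definite for $L<L_0$.

A *profile* is an even continuous function $v$ on $[-L,L]$ such that, for some constant $c$,

$$v=\alpha K_Lv+c,\qquad v(\pm L)=1. \tag{3.1}$$

Its input is $u=w*v$ and its threshold is $\theta=u(L)$, so $c=1-\alpha\theta$. Suppose that $\theta>0$ and $u>\theta$ on $(-L,L)$. Lemma 2.1 then gives $u'(L)<0$ and $u<\theta$ for $|x|>L$, so $u$ is a pulse. The difficulty is to prove the inequality inside the interval.

Every profile is $C^1$. With $dv=\delta_{-L}-\delta_L+v'\,dx$, we have $u'=w*dv$, that is,

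$$(I-\alpha K_L)u'=w(\cdot+L)-w(\cdot-L). \tag{3.2}$$

Thus $u\in C^2[-L,L]$, with one-sided derivatives at the endpoints.

We compare functions on different intervals by rescaling to $[-1,1]$. By (3.1) and (3.2), uniform convergence of profiles implies $C^2$ convergence. By Arzelà–Ascoli, solutions of $v=\alpha K_Lv+c$ form a precompact family if $\alpha$, $c$ and $\int|v|$ are bounded and $L$ stays in a compact subset of $(0,\infty)$.

**Lemma 3.3.** (i) *If there is no odd null function at $L$, there is a unique profile $v_L$, and every even null function is a multiple of it. The profile is $C^1$ in $L$, and $N(L)=\int v_L$ satisfies*

$$cN'-c'N=2. \tag{3.3}$$

(ii) *Let $v$ be a profile and $\chi$ an odd null function. Then $\chi(L)=0$. For one choice of sign, $Z(x)=\pm\int_x^L\chi$ satisfies $Z=\alpha K_LZ+c_Z$ with a constant $c_Z\le0$. Hence $v+tZ$ is a profile with constant $c+tc_Z$.*

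*Proof.* (i) Solve (3.2) for an odd function $u'$, and set $v=1-\alpha\int_x^Lu'$. Then $v-\alpha K_Lv$ has zero derivative. This gives existence and uniqueness. If $g$ is an even null function, the derivative of $g-g(L)v_L$ is odd and is annihilated by $I-\alpha K_L$. So it vanishes.

After rescaling, the kernel and the right side of (3.2) are $C^1$ in $L$. Differentiating (3.1) gives

$$(I-\alpha K_L)\partial_Lv=c'+\alpha\,[w(\cdot-L)+w(\cdot+L)].$$

Pairing with $v$ gives $c(N'-2)=c'N+2\alpha\theta$, which is (3.3).

(ii) Pairing (3.2) with $\chi$ gives $\chi(-L)=\chi(L)$, so $\chi(L)=0$. Since $Z(\pm L)=0$, the function $Z-\alpha K_LZ$ has zero derivative. ∎

The *existence function* $\Phi(L)$ is the threshold of $v_L$. For $\alpha=0$ it is Amari's function $\int_0^{2L}w$.

The next lemma controls the shape of a profile. Each measure in it consists of a continuous density on $[-L,L]$ and possibly atoms at $\pm L$.

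**Lemma 3.4.** *Let $\xi\in[0,L]$. Let $\eta$ be nonnegative and nonzero on $[-L,\xi)$, and nonpositive on $[\xi,L]$. Suppose that $h=w*\eta$ has $h'(\xi)=0$. Let $\psi\ge0$ be nonzero, and assume either*

(a) *$h(\xi)=0$, or*

(b) *$h(\xi)\ge0$, and $\psi$ has no atoms and has an even density nonincreasing in $|x|$.*

*Then*

$$J:=\int_{[\xi,L]}h\,d\psi-\int_{[\xi,L]}(w*\psi)\,d\eta<0.$$

*Proof.* Write $\eta=\eta_1-\eta_2$ and $\psi=\psi_1+\psi_2$, where the index 1 refers to $[-L,\xi)$ and the index 2 to $[\xi,L]$. Put $I_1(t)=(w*\eta_1)(\xi+t)$ and $I_2(t)=(w*\eta_2)(\xi-t)$. Then

$$I_1(0)-I_2(0)=h(\xi),\qquad I_1'(0)+I_2'(0)=h'(\xi)=0.$$

Lemma 2.1 gives $I_1(0)+I_2(0)<0$, so $I_2(0)<0$ in both cases.

Let $\beta_j=\int e^{-\kappa|x-\xi|}d\psi_j$. Since $w$ is even, Lemma 2.1 also gives

$$J=\int(w*\eta_1)\,d\psi_2+\int(w*\eta_2)\,d\psi_1\le I_1(0)\beta_2+I_2(0)\beta_1.$$

In case (a) the right side is $I_2(0)(\beta_1+\beta_2)<0$. In case (b) we have $\beta_1\ge\beta_2$ and $\beta_1>0$. The right side is then

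$$(I_1(0)+I_2(0))\beta_2+I_2(0)(\beta_1-\beta_2)<0.\qquad ∎$$

### 3.2. The branch of small pulses

For $0\le\ell<2L_0$, define $r_\ell$ on $\mathbb R$ by the linear equation

$$r_\ell=w*\psi_\ell,\qquad\psi_\ell=\delta_0+\alpha r_\ell\mathbf 1_{[0,\ell]}\,dx.$$

Put $\rho(\ell)=r_\ell(\ell)$ and $M(\ell)=\int_0^\ell r_\ell$. Differentiating in $\ell$ and reflecting the interval gives Krein's equation

$$\partial_\ell r_\ell(x)=\alpha\rho(\ell)\,r_\ell(\ell-x),\qquad\text{and hence}\qquad M'=\rho\,(1+\alpha M). \tag{3.4}$$

For bounded $v$ with compact support in $[0,\infty)$, the identity $\int(w*v)\,d\psi_\ell=\int r_\ell v$ reads

$$(w*v)(0)=\int_0^\ell r_\ell\,(v-\alpha w*v)+\int_\ell^\infty r_\ell\,v. \tag{3.5}$$

Since $\rho(0)=w(0)>0$, we may define

$$L^*=\sup\{L<L_0:\rho>0\text{ on }[0,2L]\}.$$

Exactly one of three cases occurs:

- **(I)** $L^*<L_0$, so that $\rho(2L^*)=0$;
- **(II)** $L^*=\infty$;
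- **(III)** $L^*=L_0<\infty$.

Call $L>0$ *admissible* if $L<L^*$, or if $L=L^*$ in case (I). For admissible $L$ and $\ell=2L$,

$$r_\ell(x)=\rho(x)+\alpha\int_x^\ell\rho(s)\,r_s(s-x)\,ds\ge\rho(x),\qquad0\le x\le\ell. \tag{3.6}$$

The equality follows from (3.4). It shows that there is no first $\ell<2L^*$ at which $r_\ell$ has a zero in $[0,\ell]$, and this proves the inequality. Thus $\psi_\ell\ge0$. In case (I), Lemma 2.1 gives

$$r_{2L^*}<0\quad\text{on }(2L^*,\infty). \tag{3.7}$$

Applying (3.5) to a translate of $v_L$ gives $\Phi=(1-\alpha\Phi)M$. Hence

$$\Phi(L)=\frac{M(2L)}{1+\alpha M(2L)}. \tag{3.8}$$

So $\Phi'>0$ on $(0,L^*)$, and $\Phi$ increases from $0$ to a limit that we denote by $\theta^*(\alpha)$.

**Proposition 3.5.** *For every admissible $L$, $w*v_L$ is a single-pulse with threshold $\Phi(L)$. In case* (II), *$\theta^*=\theta_\infty$. In case* (III), *$\theta^*=1/\alpha$ and there is a nonnegative null function at $L_0$.*

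*Proof.* Write $r=r_{2L}$. On $[-L,L]$ put

$$e(x)=r(L-x)+r(L+x),\qquad p(x)=r(L-x)-r(L+x),\qquad\sigma=p/e.$$

By (3.2), $u'=-p$. By (3.6), $e>0$ and $|\sigma|\le1$. The measure $\psi=\delta_{-L}+\delta_L+\alpha e\,dx$ satisfies $w*\psi=e$.

We claim that $\sigma'>0$ on $[-L,L]$. As $L\to0$, $\sigma'$ tends uniformly to $-w'(0^+)/w(0)>0$. At a first admissible $L$ where the claim fails, the odd function $\sigma$ is nondecreasing and $\sigma'(\xi)=0$ for some $\xi\in[0,L]$.

Take $\eta=dv_L+\sigma(\xi)\psi$. Its density is $\alpha e\,(\sigma(\xi)-\sigma)$, and its atoms at $-L$ and $L$ are $\sigma(\xi)+1$ and $\sigma(\xi)-1$. Also $h=e\,(\sigma(\xi)-\sigma)$, so Lemma 3.4(a) gives $J<0$. But the densities cancel in $J$, leaving

$$J=e(L)-p(L)=2\rho(2L)\ge0.$$

This proves the claim. Hence $p'(0)>0$ and $p>0$ on $(0,L]$, so $u$ is a single-pulse.

In case (II), $c(L)>0$ decreases to a limit $c_\infty\ge0$. By (3.3), $N/c=\int_0^L2c^{-2}$, so $2Lc/N\to c_\infty^2$. Integrating (3.1) and using (2.2) gives $2Lc/N\to1-\alpha w^0$. Thus $c_\infty=\gamma$, and $\theta^*=\theta_\infty$ if $\alpha>0$. If $\alpha=0$, then $\theta^*=\int_0^\infty w=\theta_\infty$ directly.

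In case (III), suppose that $M$ stays bounded. By compactness, the equation for $r_\ell$ is solvable at $\ell=2L_0$. Every null function $g$ on $[0,\ell]$ then satisfies $g(0)=\alpha\int wg=0$, and $g(\ell)=0$ by reflection. So differentiation maps the finite-dimensional null space into itself. Its complexification therefore contains an exponential, which cannot vanish at $0$.

Hence $M\to\infty$ and $\Phi\to1/\alpha$. A subsequence of $r_\ell/M(\ell)$ converges to a nonnegative null function. ∎

### 3.3. The critical gain

Call a profile *log-concave* if it is positive and $\log v$ is concave. Such a profile is nonincreasing in $|x|$ and satisfies $v\ge1$. The property is therefore preserved under limits.

**Lemma 3.6.** *Let $\alpha>0$, and let $v$ be a log-concave profile with $c\le0$. Then $(\log v)''<0$ on $[-L,L]$, so $w*v$ is a single-pulse. Log-concavity persists along any continuous path of profiles with $c\le0$ that starts at $v$. There is no odd null function at $L$.*

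*Proof.* Suppose that $(\log v)''(\xi)=0$ with $\xi\in[0,L]$. Put $\mu=v'(\xi)/v(\xi)\le0$, and take $\eta=dv-\mu v\,dx$ and $\psi=v\,dx$. Then $\eta$ has the signs required in Lemma 3.4, and

$$h=u'-\mu u=(v'-\mu v+\mu c)/\alpha.$$

Thus $h(\xi)=\mu c/\alpha\ge0$ and $h'(\xi)=0$, so $J<0$. On the other hand, $v=\alpha u+c$ and $u(\xi)\ge\theta\ge1/\alpha$ give

$$J=\theta+\int_\xi^L(u'v-uv')=\theta-c\,(u(\xi)-\theta)>0.$$

This proves strict concavity. Log-concavity is therefore both open and closed among profiles with $c\le0$.

Suppose that $\chi$ is an odd null function, and take $Z$ from Lemma 3.3(ii). All the profiles $v+tZ$ with $t\ge0$ are log-concave, so $Z\ge0$. Since $(w*Z)(L)=-c_Z/\alpha\ge0$, Lemma 2.1 gives $Z'(L)<0$. This contradicts $\chi(L)=0$. ∎

Let $\lambda(L)>0$ be the largest eigenvalue of $K_L$ on even functions. It is continuous and nondecreasing in $L$. The test functions $\cos kx$ show that $\lambda(\infty)=\max\hat w$.

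As $L\to0$, the rescaled operator $K_L/L$ tends to the rank-one operator with kernel $w(0)$. So $\lambda(L)\sim2Lw(0)$, and the eigenfunction $\varphi_L$ with $\varphi_L(L)=1$ tends uniformly to $1$. Then $\varphi_L'=O(1)$, and for small $L$,

$$\lambda\varphi_L''(x)=w'(L+x)+w'(L-x)+O(L)<0.$$

Thus $\varphi_L$ is a log-concave profile with gain $1/\lambda(L)$ and $c=0$. Whenever this holds, Lemmas 3.6 and 3.3 show that $\lambda(L)$ is simple and that the property persists for nearby $L$. Let $(0,L_c)$ be the maximal interval on which it holds, with $L_c\le\infty$, and define

$$\alpha_c=1/\lambda(L_c).$$

**Lemma 3.7.** (i) *If $L_c<\infty$, there is a null function $\varphi_c$ at $(\alpha_c,L_c)$ that is even, nonincreasing in $|x|$, positive on $(-L_c,L_c)$ and zero at $\pm L_c$. Moreover $w*\varphi_c<0$ for $|x|>L_c$.*

(ii) *$L_c=\infty$ if and only if $w^0=\max\hat w$, and then $\alpha_cw^0=1$. Otherwise $\alpha_cw^0<1$.*

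(iii) *If $L\le L_c$ and $L<L'<\infty$, then $\lambda(L)<\lambda(L')$.*

(iv) *If there is a nonnegative null function at $(\alpha,L)$, then $\alpha\ge\alpha_c$. The inequality is strict if $L<L_c$.*

*Proof.* (i) Let $\varphi_c$ be a subsequential limit of $\varphi_L/\varphi_L(0)$ as $L\uparrow L_c$. If $\varphi_c(L_c)>0$, the interval $(0,L_c)$ would not be maximal. Let $b\le L_c$ be the first positive zero of $\varphi_c$. Lemma 2.1 gives $w*\varphi_c<0$ on $(b,\infty)$, which forces $b=L_c$.

(ii) If $L_c=\infty$, then (2.2) applied to $\varphi_L$ gives $\lambda(\infty)=w^0$. If $L_c<\infty$, integrate $\alpha_cw*\varphi_c\le\varphi_c$ over $\mathbb R$. By (i), this gives $w^0<1/\alpha_c\le\max\hat w$.

(iii) Otherwise the zero extension $\varphi$ of $\varphi_L$, or of $\varphi_c$, maximizes the even Rayleigh quotient on $[-L',L']$. Then $w*\varphi=0$ on $(L,L')$, contrary to Lemma 2.1.

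(iv) Let $g$ be the null function. If $L<L_c$, it is not orthogonal to $\varphi_L$, so $\alpha=1/\lambda(L)>\alpha_c$. If $L\ge L_c$, choose a translate $\varphi$ of $\varphi_c$ supported in $[-L,L]$ with $\int g\varphi>0$. Then

$$\int g\varphi=\alpha\int g\,(w*\varphi)\le\frac{\alpha}{\alpha_c}\int g\varphi.\qquad ∎$$

### 3.4. Solutions for large gain

**Proposition 3.8.** *If $\alpha>\alpha_c$, there is a single-pulse for every $\theta\ge1/\alpha$.*

*Proof.* Choose $L_1<L_c$ with $\alpha\lambda(L_1)=1$. By Lemma 3.6, there is a maximal interval $[L_1,L_2)$ with no odd null function, and $v_{L_1}=\varphi_{L_1}$ has $c=0$.

By (3.3), $c'=-2/N<0$ at every zero of $c$ where $v_L$ is positive. Lemma 3.6 keeps $v_L$ log-concave as long as $c\le0$. So $c$ cannot return to zero. On $(L_1,L_2)$ we therefore have $c<0$, and $w*v_L$ is a single-pulse with threshold $(1-c)/\alpha$.

It remains to show that $c$ is unbounded. By (3.3), $N/|c|$ is decreasing. If $c$ were bounded, $N$ would be bounded, and $N\ge2L$ would give $L_2<\infty$. Compactness would then give a log-concave profile at $L_2$ with $c\le0$. By Lemma 3.6, this contradicts the maximality of $L_2$. ∎

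### 3.5. Loss of existence at high thresholds

**Proposition 3.9.** *Let $u$ be a localized solution for a Borel gain $\tilde f$ with $0\le\tilde f\le f$.*

(a) *In case* (I), *$\theta\le\theta^*$. Equality forces $u$ to be a translate of $w*v_{L^*}$.*

(b) *In case* (II), *$\theta<\theta^*$.*

(c) *If $\alpha=\alpha_c$ and $L^*=L_c<\infty$, then $\theta<1/\alpha_c$.*

*Proof.* We first isolate a part of the solution that receives no net excitation from the rest. Put $v=\tilde f[u]$. Write $u=u_-+u_+$, where

$$u_-(x)=\int_{-\infty}^xw(x-y)v(y)\,dy.$$

The set $\{u\ge\theta,\ u_-\le0\}$ is compact and contains $\inf\{u>\theta\}$. Translate so that its maximum is $0$. Let $\xi\in(0,\infty]$ be the first zero of $u$ to the right of $0$.

If $\xi<\infty$, then $u_+(\xi)\le0$. Otherwise $u_-(\xi)<0$, and there is a first $s>\xi$ with $u(s)=\theta$. Since $v=0$ on $[\xi,s]$, Lemma 2.1 gives $u_-(s)<0$. This contradicts the choice of the origin.

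Let $\tilde v=v\mathbf 1_{[0,\infty)}$ and $c=1-\alpha\theta$. Since $u_-(0)\le0$, Lemma 2.1 gives $w*\tilde v\ge u$ on $[0,\infty)$. Since $u>0$ on $(0,\xi)$,

$$\tilde v-\alpha w*\tilde v\le v-\alpha u\le\max(c,0)\quad\text{on }(0,\xi). \tag{3.9}$$

If $\ell\le\xi$ and $\ell/2$ is admissible, (3.5) now gives

$$\theta\le\max(c,0)\,M(\ell)+\int_\ell^\infty r_\ell\,v. \tag{3.10}$$

Let $b=\sup\{u>\theta\}$, which is positive because $u_+(0)\ge\theta$. The last integral in (3.10) is nonpositive for each of the following choices of $\ell$.

- For $\ell=b$, it vanishes.
- For $\ell=2L^*$ in case (I), use (3.7).
- For $\ell=\xi$, it equals $\int w*(v\mathbf 1_{(\xi,\infty)})\,d\psi_\ell$. This is nonpositive by $u_+(\xi)\le0$ and Lemma 2.1.

In cases (I) and (II), take $\ell=\min(b,2L^*,\xi)$. Then $c>0$ and $\theta\le cM(\ell)$, so $\theta\le\Phi(\ell/2)$ by (3.8). This proves the inequalities in (a) and (b).

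Suppose that $\theta=\theta^*$ in case (I). Then $\ell=2L^*$, $v=0$ almost everywhere beyond $\ell$, and (3.9) is an equality almost everywhere on $(0,\ell)$. So $u\ge\theta$ on $[0,\ell]$, and $\tilde v$ is a translate of $v_{L^*}$. In particular $u(\ell)\ge\theta=(w*\tilde v)(\ell)$. By Lemma 2.1, a nonzero $v-\tilde v$ would make a strictly negative contribution at $\ell$. Hence $u=w*\tilde v$.

For (c), suppose that $c\le0$. If $\xi<2L_c$, then (3.10) with $\ell=\xi$ gives $\theta\le0$. So $\xi\ge2L_c$. The function $\tilde v-\alpha w*\tilde v$ is then nonpositive on $(0,2L_c)$. It is negative on $(-\varepsilon,0)$ for small $\varepsilon>0$, because $(w*\tilde v)(0)>0$. Let $\varphi$ be $\varphi_c$ translated to $[-\varepsilon,2L_c-\varepsilon]$. By Lemma 3.7(i),

$$0>\int\varphi\,(\tilde v-\alpha w*\tilde v)=\int\tilde v\,(\varphi-\alpha w*\varphi)\ge0,$$

a contradiction. ∎

### 3.6. Proof of Theorem 3.2

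For every $\alpha$, Proposition 3.5 gives single-pulses for $0<\theta<\theta^*(\alpha)$.

If $\alpha<\alpha_c$, Lemma 3.7(iv) excludes case (III). Propositions 3.5 and 3.9 then give the existence, uniqueness and nonexistence statements.

If $\alpha>\alpha_c$, Proposition 3.8 covers $\theta\ge1/\alpha$. By Proposition 3.9 and (3.8), cases (I) and (II) are then impossible. So $\theta^*=1/\alpha$, and every threshold is covered.

Let $\alpha=\alpha_c$. Suppose that case (I) holds, and put $\ell=2L^*$. If $L_c<\infty$, then $L^*<L_0\le L_c$. Applying (3.5) to $\varphi_c$ translated to $[0,2L_c]$ gives $0=\int_\ell^{2L_c}r_\ell\varphi_c<0$, which is impossible. If $L_c=\infty$, apply (3.5) to the translate $\varphi$ of $\varphi_L$ on $[0,2L]$, with $L>\ell$. Since $\varphi$ is nondecreasing on $[0,L]$,

$$0<\lambda(L)\le\varphi(\ell)\Big[(1-\alpha_c\lambda(L))M(\ell)+\int_\ell^Lr_\ell\Big].$$

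By (3.7), the bracket is negative for large $L$. So case (I) does not occur.

If $L_c=\infty$, Lemma 3.7(iv) leaves case (II), and $\theta^*=\theta_\infty=1/\alpha_c$. If $L_c<\infty$, then $L_0\le L_c$ leaves case (III). So $\theta^*=1/\alpha_c$, and Lemma 3.7(iv) gives $L^*=L_0=L_c$. In either event, Proposition 3.9 excludes $\theta\ge1/\alpha_c$.

Finally, $f$ is nondecreasing in $\alpha$. Since the nonexistence statements hold for smaller gain functions, $\theta^*$ is nondecreasing on $[0,\alpha_c]$. ∎

## 4. Solutions for the wizard hat

In this section $w$ is given by (1.3) and $\alpha>0$. Thus $w^0=2(A-a)/a$. Put $m(\omega)=(1+\omega)(a+\omega)$ and

$$P(\omega)=\omega^4-\big(a^2+1-2\alpha(aA-1)\big)\omega^2+a^2-2a\alpha(A-a).$$

The roots $\pm\omega_1,\pm\omega_2$ of $P$ are the eigenvalues of [7]. With $\mathcal Lg(\omega)=\int g(x)e^{\omega x}dx$, we have $P=m(\omega)m(-\omega)(1-\alpha\mathcal Lw)$. Also

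$$P(0)=a^2(1-\alpha w^0),\qquad P(1)=2\alpha(a^2-1),\qquad P(a)=aA\,P(1). \tag{4.1}$$

The input of a profile satisfies $P(D)u=\text{const}$ on $(-L,L)$, where $D=d/dx$.

### 4.1. The critical gain and threshold

Define

$$H(\omega)=e^{2\omega L}\frac{m(\omega)}{m(-\omega)},\qquad S=\frac{H-H^{-1}}{\omega},\qquad U=H+H^{-1}-2.$$

For an even function $F$, let $[F]=(F(\omega_1)-F(\omega_2))/(\omega_1^2-\omega_2^2)$. If $\omega_1^2=\omega_2^2$, this means the derivative with respect to $\omega^2$.

**Proposition 4.1.** (i) *If $A\ge a^3$, then $L_c=\infty$ and $\alpha_c=a/(2(A-a))$. If $A<a^3$, then*

$$\alpha_c=\frac{(1+k_1^2)(1+k_2^2)}{2(a^2-1)},$$

*where $(L_c,k_1,k_2)$ is the unique positive solution of*

$$k_jL_c+\arctan k_j+\arctan\frac{k_j}{a}=\Big(j-\frac12\Big)\pi\quad(j=1,2),\qquad\prod_{j=1}^2\frac{a^2+k_j^2}{1+k_j^2}=aA.$$

(ii) *For $0<\alpha<\alpha_c$, $L^*$ is the first positive root $L$ of $[S]=0$, or $\infty$ if there is none. If $L^*<\infty$, then*

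$$1-\alpha\theta^*=-\frac{[U]}{a\,[U/\omega^2]}\bigg|_{L=L^*}.$$

*Proof.* (i) We have

$$\hat w(0)-\hat w(k)=2k^2\Big(\frac{A}{a(a^2+k^2)}-\frac1{1+k^2}\Big).$$

This is nonnegative for all $k$ exactly when $A\ge a^3$. By Lemma 3.7(ii), it remains to treat $A<a^3$, where $L=L_c<\infty$.

For $t=|x|-L\ge0$ we have $\alpha_cw*\varphi_c=E(e^{-at}-e^{-t})$ with $E>0$. Transforming gives

$$P\,\mathcal L\varphi_c=E(a-1)e^{-\omega L}m(-\omega)\,(H+1).$$

The function $\mathcal L\varphi_c$ is entire, and $m(\pm\omega_j)\neq0$ by (4.1). So $H+1$ vanishes at the roots of $P$, with multiplicity.

Off the imaginary axis, $|H|\ne1$. On it, $H(ik)=e^{2i\Theta(k)}$, where $\Theta(k)=kL+\arctan k+\arctan(k/a)$ has $\Theta'>0$. Hence the roots are $\pm ik_1,\pm ik_2$ with $0<k_1<k_2$, and each $\Theta(k_j)$ is an odd multiple of $\pi/2$.

It follows that $|\cos k_jL|=(1+a)k_j/|m(ik_j)|$. Since $P(D)\varphi_c=0$ and $\varphi_c(L)=0$, the function $\varphi_c$ is a multiple of

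$$\frac{\cos k_1x}{\cos k_1L}-\frac{\cos k_2x}{\cos k_2L}.$$

In its derivative, $\sin k_2x$ has the strictly larger amplitude. Monotonicity on $[0,L]$ therefore forces $k_2L<3\pi/2$. So $\Theta(k_2)<5\pi/2$, and $\Theta(k_j)=(j-\frac12)\pi$.

The other two formulas follow from (4.1). For uniqueness, note that the phase equations make both $k_j$ strictly decreasing in $L$, so the product is strictly increasing.

(ii) Let $L$ be admissible and $\ell=2L$. For $t\ge0$, $\alpha r_\ell(\ell+t)=E_1e^{-at}+E_2e^{-t}$, with $E_1>0$ and $E_1+E_2=\alpha\rho$. The left tail is also a combination of two exponentials. Transforming the equation for $r_\ell$ gives

$$P\,\mathcal L\psi_\ell=m(-\omega)\big\{\omega^2+q_1\omega+q_0+(C+\alpha\rho\,\omega)H\big\},$$

where $q_0,q_1$ are constants and $C=-E_1-aE_2$.

The odd and even parts of the expression in braces vanish, with multiplicity, at the roots of $P$. These roots are nonzero because $\alpha w^0<1$. Hence

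$$C[S]+\alpha\rho[U]=0,\qquad2+C[U]+\alpha\rho[\omega^2S]=0. \tag{4.2}$$

If $\rho=0$, then $C=(a-1)E_1>0$, so $[S]=0$. Conversely, suppose that $[S]=0$ and $\rho\ne0$. Then $[U]=0$, and the identity $(U+2)^2-\omega^2S^2=4$ gives $S(\omega_j)=0$. So $[\omega^2S]=0$, contrary to (4.2). This identifies $L^*$.

At $L=L^*$, the function $2+2(q_0+C)/\omega^2+CU/\omega^2$ vanishes at the roots of $P$. So $2(q_0+C)/P(0)=C[U/\omega^2]$. With $C=-2/[U]$ we obtain

$$\frac1{1-\alpha\theta^*}=1+\alpha M=\mathcal L\psi_\ell(0)=\frac{a(q_0+C)}{P(0)}=-\frac{a[U/\omega^2]}{[U]}.\qquad ∎$$

### 4.2. The large pulse and its blow-up

Put $\theta_0(\alpha)=\max(0,\theta_\infty(\alpha))$. This is zero when $A\le a$. At $\alpha=0$, the range $\theta_0<\theta<\theta^*$ below becomes the two-pulse range of [7, Proposition 3.3].

**Theorem 4.2.** *Let $w$ be given by* (1.3).

(i) *Let $0<\alpha<\alpha_c$ and $\theta_0(\alpha)<\theta<\theta^*(\alpha)$. Besides the single-pulse of half-width less than $L^*$, there is a pulse of half-width $L\in(L^*,L_0)$. On $[0,L]$ it either decreases, or first increases and then decreases.*

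(ii) *Let $A<a^3$ and $\theta_0(\alpha_c)<\theta<1/\alpha_c$. Then this pulse exists for all $\alpha<\alpha_c$ close to $\alpha_c$. As $\alpha\uparrow\alpha_c$, its height tends to infinity and its half-width tends to $L_c$.*

For a profile $v$, put $X=e^{-a|\cdot|}*v$ and $Y=e^{-|\cdot|}*v$. Then

$$u=AX-Y,\qquad X''=a^2X-2av,\qquad Y''=Y-2v. \tag{4.3}$$

The function $G(z)=-u'(\sqrt z)/\sqrt z$ is analytic on $[0,L^2]$. It depends continuously on the profile, with all derivatives, because $P(D)u$ is constant.

Call the profile *regular* if

$$aX(0)>Y(0),\qquad u(0)>u(L),\qquad G(L^2)>0,$$

and $G'>0$ at every zero of $G$ in $[0,L^2]$. This is an open condition. It implies that $G$ has at most one zero, so $u$ has the shape stated in (i) and $u>u(L)$ on $(-L,L)$. Thus a regular profile with positive threshold gives a pulse.

**Lemma 4.3.** *Fix $0<\alpha<\alpha_c$. A limit of regular profiles is regular if it has $L\le L_0$ and threshold $\theta>\theta_0$.*

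*Proof.* The limit has $v\ge1$, $aX(0)\ge Y(0)$ and $s:=u(0)-\theta\ge0$. Lemma 2.1 gives $G(L^2)>0$.

By (4.3), the function $aAX^2-(A/a)X'^2-Y^2+Y'^2$ has derivative $4vu'$. It vanishes at $L$, where $X'=-aX$ and $Y'=-Y$. Hence

$$aAX(0)^2-Y(0)^2=4s+2\alpha s^2. \tag{4.4}$$

Suppose that $aX(0)=Y(0)$. Then $s+\theta=(A-a)X(0)$, and (4.4) gives $(s+\theta)^2=w^0(2s+\alpha s^2)$. Equivalently,

$$(\gamma s-\theta)^2+2s\big((1+\gamma)\theta-w^0\big)=0.$$

This is impossible for $\theta>\theta_0$. So $aX(0)>Y(0)$.

Suppose that $s=0$. Then $Y(0)=\sqrt{aA}\,X(0)$ by (4.4). Since $AX(0)-Y(0)=\theta>0$, we get $A>a$ and so $Y(0)>aX(0)$, a contradiction. Thus $s>0$.

Suppose that $G(0)=0$, so that $u''(0)=v''(0)=0$. At $x=0$, (4.3) gives

$$aX-Y=\Big(\frac1{aA}-1\Big)Y'',\qquad u''''=(a^2-1)Y''.$$

Hence $u''''(0)<0$ and $G'(0)>0$.

An interior zero of $G$ with $G'<0$ would persist for the approximating profiles. It remains to exclude $u'(\xi)=u''(\xi)=0$ with $0<\xi<L$. In that case $y=u'\mathbf 1_{[-\xi,\xi]}$ belongs to $H^2(\mathbb R)$, and $y\ne0$ by analyticity. For $g=m(D)y\neq0$, Plancherel's theorem and integration by parts give

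$$\int g\,(g-\alpha w*g)=\frac1{2\pi}\int P(ik)|\hat y(k)|^2dk=\int_{-\xi}^\xi u'\,P(D)u'=0.$$

This is impossible, because $g$ is supported in $[-\xi,\xi]$ and $\xi<L_0$. ∎

*Proof of Theorem 4.2.* (i) Since $\theta^*>\theta_\infty$, case (I) holds. The profile $v_{L^*}$ is regular. Indeed $G>0$, and since $v$ is decreasing on $[0,L^*]$,

$$aX(0)-Y(0)=2\int_0^\infty e^{-t}\big(v(t/a)-v(t)\big)dt>0.$$

By openness and Lemma 4.3, $v_L$ stays regular for $L\in[L^*,L_0)$ as long as $\Phi\ge\theta$. It therefore suffices to show that $\Phi$ reaches $\theta$.

Suppose that it does not. Theorem 3.2 gives $\theta<\Phi\le\theta^*$ on $[L^*,L_0)$, so

$$0<1-\alpha\theta^*\le c<1-\alpha\theta<\gamma. \tag{4.5}$$

First let $L_0<\infty$. The profiles of all pulses with half-width in $[L^*,L_0]$ are uniformly bounded. Otherwise a subsequence of $v/\int v$ would converge to a nonnegative null function, contrary to Lemma 3.7(iv). So a subsequence of $v_L$ converges to a profile $v$ at $L_0$. It is regular and has $c>0$.

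There is a null function at $L_0$. Since $c\neq0$, Lemma 3.3(i) shows that there is an odd one. The profiles $v+tZ$, $t\ge0$, of Lemma 3.3(ii) have thresholds at least $\theta$. By openness and Lemma 4.3 they are all regular, so they give an unbounded family of pulses. This is a contradiction.

Now let $L_0=\infty$. The form $B(g_1,g_2)=\int g_1(g_2-\alpha w*g_2)$ is then nonnegative on $L^2(\mathbb R)$. Let $\zeta$ be a smooth cutoff equal to $1$ near $[-L,L]$, with transition layers of fixed shape. Put $g=m(D)m(-D)\zeta/P(0)$. Then $g-\alpha w*g=P(D)\zeta/P(0)$, which equals $1$ on $[-L,L]$. Also $B(g,g)=2L/\gamma^2+O(1)$.

For $q=v_L/c$ we have $B(q,q)=B(q,g)=N/c$. The Cauchy–Schwarz inequality therefore gives

$$N/c\le B(g,g)=2L/\gamma^2+O(1).$$

But (3.3) and (4.5) give $N/c\ge2(L-L^*)/(1-\alpha\theta)^2$. This is a contradiction for large $L$.

(ii) At $\alpha=\alpha_c$ we have $L^*=L_0=L_c$, and $\Phi\uparrow1/\alpha_c$ as $L\uparrow L_c$. The functions $\rho(2L)$ and $\Phi(L)$ are continuous in $\alpha$, uniformly on compact subsets of $[0,L_c)$. So $\liminf L^*\ge L_c$ as $\alpha\uparrow\alpha_c$, and $\theta_0(\alpha)<\theta<\theta^*(\alpha)$ for $\alpha$ near $\alpha_c$. Lemma 3.7(iii) gives $\limsup L_0\le L_c$. Hence the pulse of (i) exists and its half-width tends to $L_c$.

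If its height stayed bounded along a sequence, we would obtain a profile at $(\alpha_c,L_c)$ with $c=1-\alpha_c\theta>0$. Pairing (3.1) with $\varphi_c$ gives $c\int\varphi_c=0$, a contradiction. ∎

## 5. Discussion

Under (W), a network that cannot hold a single-pulse cannot hold any localized pattern. The set of thresholds that support a pulse changes abruptly at the critical gain. It is $(0,1/\alpha_c)$ at $\alpha=\alpha_c$, and $(0,\infty)$ at every larger gain.

For the main example of [7], $a=2.6$ and $A=2.8$, numerical evaluation of Proposition 4.1 gives $\alpha_c\approx1.404$ and $L_c\approx0.850$. The computations in [7] found a pulse of height $146$ and half-width $0.849$ at $\alpha=1.4$, which had disappeared at $\alpha=1.41$. At $\alpha=0.15$, the same proposition gives $\theta^*\approx0.410$. The theorem of [7] excludes only $\theta>2.15$ there, and it does not apply beyond $\alpha\approx0.464$.

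We have not addressed stability, which is studied in [8], or the total number of pulses below $\theta^*$. Condition (W) forces a cusp at the origin. It therefore excludes smooth Mexican hats such as a difference of Gaussians, and we do not know whether Theorem 3.2 holds for them.
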